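\documentclass{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}

\newcommand{\qedsymbol}{\hfill $\blacksquare$}
\newcommand{\pf}{\textsc{Pf}}
\newcommand{\focs}{\textsc{Focs}}
\newcommand{\round}{\textsc{Round}}
\newcommand{\oa}{\textsc{oa}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\J}{\mathcal{J}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}{Definition}

\begin{document}

\title{A Short Optimality Proof for Flow-Based Electric Vehicle Charging with Job-Specific Speed Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A parking lot with a limited grid connection benefits from charging its electric vehicles (EVs) with as flat a total power profile as possible. Winschermann, Antoniadis, Gerards, Hoogsteen and Hurink introduced the Flow-based Offline Charging Scheduler (\focs) for this task and showed that it minimizes the integral of any increasing, convex and differentiable function of that profile.

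We give a short, self-contained proof of their theorem. It rests on one observation: a maximum flow and a feasible schedule can be spliced along a minimum cut, and the result is again feasible. The proof covers every choice of maximum flows, includes feasibility and running time, and does not need differentiability.

The optimality condition used along the way also yields a proof, without a potential function, that Optimal Available is $\alpha^\alpha$-competitive in this model.
\end{abstract}

\section{Introduction}
When many electric vehicles (EVs) share a grid connection, their charging has to be coordinated to keep peaks and losses low. Each EV has an arrival time, a departure time, an energy demand and a maximum charging power, and the cost is a convex function of the total power. Winschermann et al.~\cite{focs} model this as processor speed scaling~\cite{yds,bkp} with job-specific speed limits. Their main theorem states that the Flow-based Offline Charging Scheduler (\focs) solves the offline problem optimally. The proof derives three conditions from the Karush--Kuhn--Tucker (KKT) system and then takes seven lemmas, which follow chains of work transfers through residual graphs and verify the conditions one at a time.

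Repeated maximum flows also appear in multiprocessor speed scaling~\cite{aag,abkl}, where simpler treatments were later obtained from convex cost flows~\cite{bll} and from submodular optimization~\cite{sss}. The latter route is open for EVs as well. Their aggregated profiles have a polymatroidal description~\cite{mla}, so an optimal profile can be found by the classical methods for lexicographically optimal flows and bases~\cite{megiddo,fujishige,groenevelt,ggt}. These results, however, concern other algorithms. Decomposition methods split a problem along a minimum cut. \focs\ computes no cut: it sets aside the intervals that an arbitrary maximum flow happens to leave unsaturated, and it continues with demands that depend on this flow. The difficulty is to show that such a step does no harm.

This paper settles that point with one construction, and contributes the following.
\begin{itemize}
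\item We show that a maximum flow can be spliced into any feasible schedule (Lemma~\ref{lem:splice}). This is the only place where a residual graph is used.
\item A single induction then shows that no interval selected by \focs\ can be slowed down without raising the peak speed of its round (Lemma~\ref{lem:round}). Applying this fact twice gives the optimality theorem (Theorem~\ref{thm:opt}). We use neither the KKT theorem nor submodularity.
\item As a by-product, we reprove the competitive ratio that~\cite{focs} obtains for Optimal Available (Theorem~\ref{thm:oa}).
\end{itemize}
Both theorems are due to~\cite{focs}, and our contribution lies in the proofs. Splicing is in the spirit of the Mendelsohn--Dulmage theorem on combining two matchings~\cite{md} and of the nested cuts of parametric flows~\cite{ggt}, although we invoke neither result. From flow theory we only need that a maximum flow has no augmenting path.

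Section~\ref{sec:problem} recalls the model. Section~\ref{sec:offline} contains the complete optimality proof, Section~\ref{sec:online} treats the online problem, and Section~\ref{sec:conclusion} concludes.

\section{Problem statement}\label{sec:problem}
We study \emph{Deadline-Based Speed-Scaling with Speed Limits} (DSL) as defined in~\cite{focs}. Every job $j\in\J=\{1,\dots,n\}$ stands for an EV and has a release time $r_j$, a deadline $d_j\ge r_j$, a workload $p_j\ge0$ and a speed limit $\ell_j\ge0$. Jobs can be interrupted and can run in parallel.

\begin{defn}
A \emph{feasible schedule} $s$ assigns to every job $j$ a measurable speed $s_j(t)\in[0,\ell_j]$ that vanishes outside $[r_j,d_j)$ and satisfies $\int s_j(t)\,dt\ge p_j$. Its \emph{speed profile} is $\pf_s=\sum_j s_j$.
\end{defn}

We assume that a feasible schedule exists, that is, $p_j\le\ell_j(d_j-r_j)$ for all $j$. The goal is to minimize
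\begin{equation}\label{eq:objective}
F(s)=\int \bar F(\pf_s(t))\,dt,
\end{equation}
where the integral runs from the first release time to the last deadline and $\bar F:\mathbb{R}_{\ge0}\to\mathbb{R}$ is convex and non-decreasing. We write $\bar F'$ for the right derivative. It is finite, non-negative and non-decreasing, and
\begin{equation}\label{eq:tangent}
\bar F(b)-\bar F(a)\ge \bar F'(a)(b-a)\qquad\forall a,b\ge0.
\end{equation}
For $\bar F(a)=a^\alpha$ with $\alpha>1$, the objective is called the \emph{energy} $E(s)$.

\section{Offline scheduling}\label{sec:offline}
We fix notation (Section~\ref{sec:prelim}), give a sufficient condition for optimality (Section~\ref{sec:conditions}), recall \focs\ (Section~\ref{sec:alg}), and show that its output meets the condition (Section~\ref{sec:analysis}).

\subsection{Preliminaries}\label{sec:prelim}
The release times and deadlines cut the time horizon into \emph{atomic intervals} $M_i$, $i\in\M=\{1,\dots,m\}$, where $m\le2n-1$. For $A\subseteq\M$, let $L(A)=\sum_{i\in A}|M_i|$. Put $u_{i,j}=\ell_j|M_i|$ if $M_i\subseteq[r_j,d_j)$, and $u_{i,j}=0$ otherwise.

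\begin{defn}[Plans and covers]
A \emph{plan} on $A\subseteq\M$ is an array $x=(x_{i,j})_{i\in A,j\in\J}$ with $0\le x_{i,j}\le u_{i,j}$. The work of job $j$ in $S\subseteq A$ and the \emph{speed} in interval $i$ are
\[
x_j(S)=\sum_{i\in S}x_{i,j},\qquad \sigma_i(x)=\frac{1}{|M_i|}\sum_{j\in\J}x_{i,j}.
\]
Given demands $q\in\mathbb{R}_{\ge0}^n$, the plan is a \emph{cover} of $(A,q)$ if $x_j(A)\ge q_j$ for all $j$. The cover is \emph{exact} if equality holds for all $j$.
\end{defn}

The plan $x_{i,j}=\int_{M_i}s_j(t)\,dt$ of a feasible schedule $s$ is a cover of $(\M,p)$. Conversely, we regard a cover $x$ of $(\M,p)$ as the feasible schedule that runs job $j$ at speed $x_{i,j}/|M_i|$ during $M_i$.

\subsection{Optimality conditions}\label{sec:conditions}
The following condition says that no job can move work to a slower interval. It is the usual valley-filling condition, and it condenses the three conditions of~\cite{focs}; see also~\cite{bkp,gtl}. Its sufficiency is a standard threshold argument, which we include in full.

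\begin{defn}[Balance]
A plan $x$ is \emph{balanced} if $x_{i,j}>0$ and $x_{i',j}<u_{i',j}$ together imply $\sigma_i(x)\le\sigma_{i'}(x)$.
\end{defn}

\begin{lem}\label{lem:balanced}
Let $x$ be a balanced plan on $A$ and let $w_i=\bar F'(\sigma_i(x))$. For any job $j$ and any plan $z$ on $A$ with $z_j(A)\ge x_j(A)$,
\begin{equation}\label{eq:cheapest}
\sum_{i\in A}w_i(z_{i,j}-x_{i,j})\ge0.
\end{equation}
Consequently, a balanced exact cover of $(\M,p)$ minimizes $F$.
\end{lem}
\textit{Proof of Lemma~\ref{lem:balanced}:}
Let $\theta$ be the largest $w_i$ with $x_{i,j}>0$, or $0$ if there is none. If $w_i>\theta$, then $x_{i,j}=0$. If $w_i<\theta$, then $j$ runs in an interval faster than $i$, so $x_{i,j}=u_{i,j}$ by balance. Hence $(w_i-\theta)(z_{i,j}-x_{i,j})\ge0$ for all $i$, and the sum in \eqref{eq:cheapest} is at least $\theta\,(z_j(A)-x_j(A))\ge0$.

If $x$ is moreover an exact cover of $(\M,p)$ and $z$ is the plan of a feasible schedule $s$, then integrating \eqref{eq:tangent} gives $F(s)-F(x)\ge\sum_j\sum_i w_i(z_{i,j}-x_{i,j})\ge0$.
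\qedsymbol

\subsection{Offline algorithm using flows}\label{sec:alg}
\subsubsection{Flow formulation}
For $A\ne\varnothing$ and demands $q$, define the average speed
\[
\lambda(A,q)=\frac{\sum_j q_j}{L(A)}.
\]
The network $G(A,q)$ has a source $v_0$, a sink $v_t$, and vertices $j\in\J$ and $M_i$, $i\in A$. Its edges $(v_0,j)$, $(j,M_i)$ and $(M_i,v_t)$ have capacities $q_j$, $u_{i,j}$ and $\lambda(A,q)|M_i|$, respectively. We identify a flow $f$ with the plan $f_{i,j}=f(j,M_i)$. The source edges and the sink edges have the same total capacity. Therefore, a flow is an exact cover of $(A,q)$ if and only if all its speeds equal $\lambda(A,q)$.

\subsubsection{Algorithm formulation}
A round of \focs\ (Algorithm~\ref{alg:round}) computes a maximum flow, \emph{parks} the unsaturated intervals together with the work they received, and repeats on the rest. The intervals that survive are called \emph{critical}. \focs\ (Algorithm~\ref{alg:focs}) fixes their schedule and passes all parked intervals, emptied again, to the next round.

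\begin{algorithm}[t]
\caption{$\round(A,q)$}\label{alg:round}
\begin{algorithmic}[1]
\STATE $\lambda=\lambda(A,q)$
\STATE $f=$ any maximum flow in $G(A,q)$
\STATE $P=\{i\in A\mid\sigma_i(f)<\lambda\}$
\IF{$P=\varnothing$}
\RETURN $(A,\lambda,f)$
\ENDIF
\STATE $A'=A\setminus P$, and $q'_j=q_j-f_j(P)$ for all $j$
\RETURN $\round(A',q')$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{\focs~\cite{focs}}\label{alg:focs}
\begin{algorithmic}[1]
\STATE $A=\M$, $q=p$
\WHILE{$A\ne\varnothing$}
\STATE $(C,\lambda^*,g)=\round(A,q)$
\STATE $x_{i,j}=g_{i,j}$ for all $i\in C$ and all $j$
\STATE $A=A\setminus C$, and $q_j=q_j-g_j(C)$ for all $j$
\ENDWHILE
\RETURN $x$
\end{algorithmic}
\end{algorithm}

This is the algorithm of~\cite{focs} in recursive notation. There, a round ends when the flow value $|f|$ equals $\sum_jq_j$, which is equivalent to $P=\varnothing$. Otherwise $\lambda$ is raised by $(\sum_jq_j-|f|)/L(A')$. The result is $\lambda(A',q')$, because $\sum_jq'_j=\sum_jq_j-|f|+\lambda L(A')$.\footnote{A variant in~\cite{focs} leaves parked intervals in the network and augments the previous flow. It is a special case of Algorithm~\ref{alg:round}. Indeed, consider the set of vertices reachable from $v_0$ by residual paths that avoid $v_t$. Neither raising sink capacities nor augmenting enlarges this set, and an interval lies outside it when it is parked. So the flow into parked intervals never changes, and the remaining flow is a maximum flow in $G(A',q')$.}

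\subsection{Algorithm analysis}\label{sec:analysis}
\subsubsection{Properties of a round}
We first show that every cover can be adapted to a parking step, and that no speed is raised beyond $\lambda$ in doing so.

\begin{lem}[Splicing]\label{lem:splice}
Let $\lambda$, $f$, $P$, $A'$ and $q'$ be as in Algorithm~\ref{alg:round}. For every cover $z$ of $(A,q)$, there is a cover $z'$ of $(A',q')$ with
\[
\sigma_i(z')\le\max\{\sigma_i(z),\lambda\}\qquad\forall i\in A'.
\]
\end{lem}
\textit{Proof of Lemma~\ref{lem:splice}:}
Let $T\subseteq A$ consist of the intervals that are not reachable from $v_0$ in the residual graph of $f$. As there is no augmenting path, $P\subseteq T$. Let $z'$ be the plan that equals $f$ on $T$ and $z$ on $A\setminus T$. It obeys the speed bound. Now consider a job $j$.
\begin{itemize}
\item If $j$ is reachable, then $f_{i,j}=u_{i,j}\ge z_{i,j}$ for all $i\in T$. Hence $z'_j(A)\ge z_j(A)\ge q_j$.
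\item If $j$ is not reachable, then its source edge is saturated and it sends no flow to a reachable interval. Hence $z'_j(A)\ge f_j(T)=q_j$.
\end{itemize}
So $z'$ covers $(A,q)$. As it equals $f$ on $P$, its restriction to $A'$ covers $(A',q')$.
\qedsymbol

The next lemma contains all that we need to know about a round.

\begin{lem}[Critical intervals]\label{lem:round}
Suppose that $A\ne\varnothing$ and that $(A,q)$ has a cover. Then $\round(A,q)$ computes at most $|A|$ maximum flows and returns $(C,\lambda^*,g)$ with $\varnothing\ne C\subseteq A$ and $\lambda^*\ge\lambda(A,q)$, such that:
\begin{enumerate}
\item[(a)] $g$ extends to an exact cover of $(A,q)$ with speed $\lambda^*$ on $C$ and speeds strictly below $\lambda^*$ on $A\setminus C$;
\item[(b)] every cover of $(A,q)$ with all speeds at most $\lambda^*$ has speed exactly $\lambda^*$ throughout $C$.
\end{enumerate}
\end{lem}
\textit{Proof of Lemma~\ref{lem:round}:}
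We use induction on $|A|$. If $P=\varnothing$, then $C=A$, $\lambda^*=\lambda$, and $f$ is the cover required in (a). Statement (b) holds because every cover performs at least $\lambda L(A)$ units of work.

If $P\ne\varnothing$, then $f$ performs less than $\lambda L(P)$ units of work in $P$, so
\[
\sum_jq'_j>\lambda L(A)-\lambda L(P)=\lambda L(A')\ge0.
\]
By Lemma~\ref{lem:splice}, $(A',q')$ has a cover, and as its total demand is positive, $A'\ne\varnothing$. The induction hypothesis thus applies to $(A',q')$. It bounds the number of flows by $1+|A'|\le|A|$ and gives $\lambda^*\ge\lambda(A',q')>\lambda$.

For (a), take the exact cover of $(A',q')$ provided by induction and extend it by $f$ on $P$.

For (b), let $z$ be a cover of $(A,q)$ with all speeds at most $\lambda^*$. The cover $z'$ from Lemma~\ref{lem:splice} has the same property. For $i\in C$, induction gives $\lambda^*=\sigma_i(z')\le\max\{\sigma_i(z),\lambda\}$. Since $\lambda<\lambda^*$, this forces $\sigma_i(z)=\lambda^*$.
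\qedsymbol

\subsubsection{Optimality proof}
We can now prove Theorem~9 of~\cite{focs}, together with the feasibility and running time statements of Lemma~2 in that paper.

\begin{thm}[Optimality]\label{thm:opt}
On every feasible DSL instance, and for every choice of maximum flows, \focs\ returns a feasible schedule that minimizes \eqref{eq:objective} simultaneously for all convex, non-decreasing $\bar F$. It computes at most $m(m+1)/2$ maximum flows, and hence takes $\mathcal{O}(n^2\mu)$ time if one maximum flow takes $\mathcal{O}(\mu)$ time.
\end{thm}
\textit{Proof of Theorem~\ref{thm:opt}:}
Let round $k$ have input $(A_k,q^k)$, critical set $C_k$ and speed $\lambda_k$. The first input has a cover. Inductively, restricting the cover in Lemma~\ref{lem:round}(a) to $A_{k+1}$ gives an exact cover $y^k$ of $(A_{k+1},q^{k+1})$ with all speeds strictly below $\lambda_k$. So Lemma~\ref{lem:round} applies to every round, and at most $m+(m-1)+\dots+1$ flows are computed. Once no interval is left, exactness shows that no demand is left. Hence the output $x$, restricted to any $A_k$, is an exact cover of $(A_k,q^k)$. By Lemma~\ref{lem:balanced}, it remains to show that $x$ is balanced.

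We have $\lambda_{k+1}<\lambda_k$, since otherwise $y^k$ would contradict Lemma~\ref{lem:round}(b) for round $k+1$. Thus $x$ has speed $\lambda_k$ on $C_k$ and strictly smaller speeds on $A_{k+1}$.

Now suppose that $x_{i,j}>0$, $x_{i',j}<u_{i',j}$ and $\sigma_{i'}(x)<\sigma_i(x)$. If $i\in C_k$, then $i'\in A_{k+1}$. Moving a sufficiently small amount of job $j$ from $i$ to $i'$ yields a cover of $(A_k,q^k)$ with all speeds at most $\lambda_k$ and with speed below $\lambda_k$ in $i$. This contradicts Lemma~\ref{lem:round}(b) for round $k$.
\qedsymbol

\section{Online scheduling}\label{sec:online}
The proof of the optimality theorem is complete. We now show that inequality \eqref{eq:cheapest} also replaces the potential function with which~\cite{focs}, following~\cite{bkp}, analyzes Optimal Available (\oa). This algorithm learns of each job at its release time. At every release time, it switches to an arbitrary energy-minimal schedule for the unfinished work of the known jobs.

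The ingredients have precedents. Charging a new job at marginal prices underlies the primal-dual analyses in~\cite{gkp,kp,nguyen}, monotonicity of planned speeds is used for multiple processors in~\cite{aag}, and the closing use of H\"older's inequality is familiar from online load balancing~\cite{awerbuch}.

\subsection{Preliminaries}
We need the converse of Lemma~\ref{lem:balanced}, which corresponds to the necessity of the conditions in~\cite{focs}. Its proof remains valid if the atomic intervals are subdivided.

\begin{lem}\label{lem:converse}
If $\bar F$ is strictly convex and increasing, then the profile of an optimal schedule is constant almost everywhere on each $M_i$, and its plan is a balanced exact cover.
\end{lem}
\textit{Proof of Lemma~\ref{lem:converse}:}
If the profile were not constant, averaging all job speeds over $M_i$ would lower the cost, by Jensen's inequality. Deleting surplus work would lower it too. Finally, if balance fails for $i$, $i'$ and $j$, move $\varepsilon>0$ units of job $j$ from $i$ to $i'$, with $\varepsilon$ so small that the result is a plan whose speeds $a$ in $i$ and $a'$ in $i'$ still satisfy $a>a'$. By \eqref{eq:tangent}, the cost drops by at least $\varepsilon(\bar F'(a)-\bar F'(a'))>0$.
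\qedsymbol

The next comparison is of the kind used to prove uniqueness of routing equilibria on parallel links~\cite{ors}.

\begin{lem}\label{lem:compare}
If $x$ and $y$ are balanced plans on $A$ with $x_j(A)\le y_j(A)$ for all $j$, then $\sigma_i(x)\le\sigma_i(y)$ for all $i\in A$.
\end{lem}
\textit{Proof of Lemma~\ref{lem:compare}:}
Suppose that $D=\{i\mid\sigma_i(x)>\sigma_i(y)\}$ is not empty. Some job $j$ then has $x_j(D)>y_j(D)$, and therefore $x_j(A\setminus D)<y_j(A\setminus D)$. Choose $i\in D$ with $x_{i,j}>y_{i,j}$ and $i'\notin D$ with $x_{i',j}<y_{i',j}$. Balance of $x$, the fact that $i'\notin D$, and balance of $y$ give
\[
\sigma_i(x)\le\sigma_{i'}(x)\le\sigma_{i'}(y)\le\sigma_i(y),
\]
which contradicts $i\in D$.
\qedsymbol

\subsection{Optimal Available for DSL}
The following is Theorem~12 of~\cite{focs}. We refer to that paper for the matching lower bound.

\begin{thm}\label{thm:oa}
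Every schedule $s_{\oa}$ produced by \oa\ satisfies $E(s_{\oa})\le\alpha^\alpha E(s)$ for every feasible schedule $s$.
\end{thm}
\textit{Proof of Theorem~\ref{thm:oa}:}
Number the distinct release times $1,\dots,K$ in increasing order. Let $B_k$ contain the jobs released at the $k$th of them, and let $A_k$ now contain the atomic intervals from that time on. Let $x^k$ be the plan on $\M$, including work already done, that \oa\ holds after this release, and put $x^0=0$.

By Lemma~\ref{lem:converse}, $E(s_{\oa})=E(x^K)$, the plan $x^k$ is balanced on $A_k$, and it gives every released job exactly its workload. The plan $x^{k-1}$ is balanced on $A_k$ as well, since restriction preserves balance. The two plans agree outside $A_k$, so $x^k_j(A_k)=x^{k-1}_j(A_k)$ for $j\notin B_k$, whereas jobs in $B_k$ do not run in $x^{k-1}$. By Lemma~\ref{lem:compare}, the prices $w^k_i=\alpha\,\sigma_i(x^k)^{\alpha-1}$ are therefore non-decreasing in $k$.

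With $z$ the plan of $s$, we obtain
\begin{align*}
E(x^k)-E(x^{k-1})
&\le\sum_{j\in\J}\sum_{i\in A_k}w^k_i\,(x^k_{i,j}-x^{k-1}_{i,j})\\
&\le\sum_{j\in B_k}\sum_{i\in A_k}w^k_i\,z_{i,j}\\
&\le\sum_{j\in B_k}\sum_{i\in\M}w^K_i\,z_{i,j}.
\end{align*}
The first step is \eqref{eq:tangent}. The second applies \eqref{eq:cheapest} to $x^k$, comparing it with $x^{k-1}$ for $j\notin B_k$ and with $z$ for $j\in B_k$. Summing over $k$ and applying H\"older's inequality gives
\begin{align*}
E(s_{\oa})&\le\alpha\int\pf_{s_{\oa}}(t)^{\alpha-1}\,\pf_s(t)\,dt\\
&\le\alpha\,E(s_{\oa})^{1-1/\alpha}E(s)^{1/\alpha},
\end{align*}
which rearranges to the claim.
\qedsymbol

\section{Conclusion}\label{sec:conclusion}
The optimality of \focs\ comes down to the fact that a maximum flow can be spliced into any feasible schedule. One induction carries this fact through a round. Feasibility, the decreasing order of the speeds and the balance of the output then follow in a few lines each. Balance does not refer to the objective function, which explains why one schedule is optimal for all convex, non-decreasing costs, and it also leads directly to the $\alpha^\alpha$ bound for Optimal Available.

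A natural next question is whether splicing extends to EVs that share feeder limits inside the parking lot, or to EVs that may discharge.

\end{document}
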